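# GENERALIZED TRUST REGION PROBLEMS IN INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the minimization of a quadratic function over the integer points of a polyhedron that satisfy a quadratic equation. The data are rational, and nothing is assumed about convexity, boundedness, or rank. We prove that there is an algorithm that finds a global minimizer or determines that the problem is infeasible or unbounded. We also show that an unbounded problem is unbounded along a linear recurrence sequence. It follows that integer feasibility is decidable for any number of rational linear and quadratic inequalities whose Hessians have the form $\alpha A+\beta C$ with $\alpha\ge 0$. We obtain no bound on the running time.

## 1 Introduction

The generalized trust region problem is to minimize a quadratic $q$ on the set where a second quadratic $c$ vanishes. Moré [11] characterized its global minimizers, for a nonlinear $c$ that takes both signs, by a multiplier $\lambda$ for which $q+\lambda c$ is convex. He was led to this problem by programs with many quadratic equations, which contain integer programming. In this paper we keep the single equation and impose integrality directly. We study

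$$\min\{q(x): c(x)=0,\ x\in P\cap\mathbb Z^n\}, \tag{1.1}$$

where $q$ and $c$ are rational polynomials of degree at most two and $P$ is a rational polyhedron. A slack variable reduces the constraint $c(x)\le0$, and the two-sided constraint of Stern and Wolkowicz [15], to this form.

When the feasible set is bounded, enumeration solves (1.1) and the issue is efficiency. See Del Pia [3] and Ari and Hildebrand [1] for integer points in an ellipsoid. In the unbounded case it is not clear that an algorithm exists. Jeroslow [8] proved that there is none for integer programs with arbitrarily many quadratic constraints.

The closest positive results involve one quadratic function. Siegel [14] gave an algorithm for the equation $c(x)=0$. Grunewald and Segal [6, 7] gave another, and extended it to allow linear inequalities. Del Pia, Dey, and Molinaro [4] proved that feasibility of one quadratic inequality over the mixed-integer points of a polyhedron is in NP. For several quadratics there are existence theorems that require large rank and a nonsingular real zero; see Müller [13]. We know of no published algorithm for (1.1).

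Our main result, Theorem 6.3, is that (1.1) can be solved in a finite number of steps, including the detection of infeasibility and unboundedness. Because (1.1) allows both an equation and a polyhedron, the result extends to systems with any number of quadratic constraints. Theorem 6.4 shows that feasibility is decidable for every system

$$\alpha_i\,x^TAx+\beta_i\,x^TCx+\ell_i(x,y)\le0,\quad 1\le i\le m,\qquad x\in\mathbb Z^n,\ y\in\mathbb R^r, \tag{1.2}$$

where the data are rational, the $\ell_i$ are affine, and $\alpha_i\ge0$. Thus the Hessians may be any matrices in one half of a pencil. Without the sign condition, (1.2) would include the question of rational points on curves of genus one.

The proof rests on a study of feasible points near infinity. Section 2 collects the arithmetic tools, and Section 3 associates initial forms with $q$ and $c$ along an unbounded sequence. Section 4 treats the case where these forms permit descent. Section 5 treats the remaining case, in which a semidefinite multiplier appears as in the continuous theory. This multiplier turns out to be a totally real irrational number. The algorithms are assembled in Section 6.

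Moving a solution into a cone by automorphisms of a quadratic form is an idea from the theory of a single equation, in particular [7]. Branching on hyperplanes follows Lenstra [10], and initial forms are borrowed from the theory of Newton polyhedra.

## 2 Preliminaries

We identify a quadratic form with its symmetric matrix and write $C[x]=x^TCx$ and $C(x,y)=x^TCy$. A vector is *isotropic* if $C[x]=0$. A sequence is *recurrent* if it satisfies a monic linear recurrence with constant integer coefficients. A rational polynomial function of recurrent sequences is recurrent.

**Theorem 2.1** (Grunewald and Segal [7]) *There is an algorithm that decides whether a rational quadratic has an integer zero in a given rational polyhedron.*

We also use Tarski's decision procedure for the real field [16], Dirichlet's unit theorem, and the following two results.

* *Hilbert irreducibility* [9, Chapter 9]. If $D\in\mathbb Q[x]$ is not a square in $\mathbb Q[x]$, then the rational points at which $D$ is not a rational square are dense in $\mathbb R^n$.
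* *Compactness criterion* [2, 12]. Suppose a quadratic form over a totally real number field $F$ has no nontrivial zero over $F$. Then every arithmetic subgroup of its orthogonal group is cocompact in the product of the real orthogonal groups of its conjugates.

Let $A$ and $C$ be rational symmetric matrices of order $m$, and set $K(\mu)=\ker(A+\mu C)$. We say that $(A,C)$ is a *critical pair with multiplier* $\lambda$ if

* $\lambda$ is an irrational algebraic number, all of whose conjugates $\mu$ are real;
* $C$ is nonsingular, and $\mathbb R^m$ is the direct sum of the spaces $K(\mu)$;
* $A+\lambda C$ is positive semidefinite.

We write $K=K(\lambda)$ and $F=\mathbb Q(\lambda)$. The spaces $K(\mu)$ are conjugate to each other and are $C$-orthogonal. For $\mu\ne\lambda$ the form $(\lambda-\mu)C$ agrees with $A+\lambda C$ on $K(\mu)$, so $C$ is definite there. By conjugation, $K$ contains no nonzero isotropic vector with entries in $F$. A direct sum of critical pairs with the same multiplier is critical.

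For example, the forms

$$A=s_1^2+2s_2^2-4t_1t_2,\qquad C=t_1^2+2t_2^2-2s_1s_2$$

are a critical pair with

$$A+\sqrt2\,C=(s_1-\sqrt2s_2)^2+\sqrt2\,(t_1-\sqrt2t_2)^2 .$$

The set where $C=0$ and $A\le1$ stays near an irrational plane, and no nonzero rational linear form is bounded on it. Branching on hyperplanes therefore cannot deal with such sets.

The next result produces new solutions of an equation from a given one.

**Lemma 2.2** *Let $f$ be a rational quadratic on $\mathbb R^m$ with quadratic part $C$. Let $\eta\in\mathbb Q^m$, let $N$ be a positive integer, and let $w,y$ be isotropic with*

$$C(w,y)>0,\qquad \nabla f(\eta)^Ty>0 .$$

*Assume one of the following.*

*(a) $C$ is not a product of two rational linear forms.*

*(b) $f(x)=C[x]$, the pair $(A,C)$ is critical, and $w,y\in K$.*

*Then there is a recurrent sequence $\eta_k\in\eta+N\mathbb Z^m$ with $f(\eta_k)=f(\eta)$ and*

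$$\eta_k=\kappa\theta^kw'+O(1),\qquad \kappa>0,\ \theta>1,$$

*where $w'$ is isotropic and as close to $w$ as desired. In case (b) we also have $w'\in K$ and $A[\eta_k]=A[\eta]$, and there is a recurrent sequence of integers $s_k=\theta^k+O(1)$.*

**Proof.** In case (a), the polynomial $C(u,v)^2-C[u]C[v]$ is not a square. If $C$ has rank two, it is a nonsquare constant times a square. If the rank is larger, fixing $u$ with $C[u]\ne0$ gives a form in $v$ of rank at least two.

Hilbert irreducibility now gives a rational plane $\Pi$, close to the span of $w$ and $y$, that contains no nonzero rational isotropic vector. Let $w',y'\in\Pi$ be isotropic vectors close to $w,y$. The restriction of $f$ to $\eta+\Pi$ has a rational center $o$, and

$$\eta-o=\kappa w'+\kappa'y',\qquad \kappa=\frac{\nabla f(\eta)^Ty'}{2C(w',y')}>0 .$$

Let $\theta>1$ be a unit of norm one in the real quadratic field over which the isotropic lines are defined. The map $g$ with $gw'=\theta w'$ and $gy'=\theta^{-1}y'$ is rational and preserves $C$ on $\Pi$. Its eigenvalues are units, so it preserves a lattice. Some power of $g$ is therefore congruent to the identity modulo any prescribed integer. Replace $g$ by such a power and set $\eta_k=o+g^k(\eta-o)$.

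In case (b), choose $\Pi\subset K$ defined over $F$ and close to the span of $w$ and $y$. Its isotropic lines are defined over a quadratic extension $E$ of $F$. Since $C$ is definite on the conjugates of $\Pi$, the field $E$ has two real places, and its other places are complex. Its unit rank exceeds that of $F$ by one. Hence there is a unit $\theta>1$ whose norm to $F$ is one.

Define $g$ on $\Pi$ as before, by conjugation on the conjugate planes, and as the identity on the $C$-orthogonal complement of their sum. Then $g$ is rational and preserves $C$ and each $K(\mu)$, so it preserves $A$. Its powers are bounded on the conjugate planes. Pass to a suitable power, set $\eta_k=g^k\eta$, and let $s_k$ be the trace of $\theta^k$ from $E$ to $\mathbb Q$. ■

## 3 Sequences at Infinity

From now on $A$ and $C$ are the quadratic parts of $q$ and $c$. For a rational number $\gamma$ let

$$S=\{x\in P: c(x)=0,\ q(x)\le\gamma\}\subset\mathbb R^n .$$

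We need a certificate for unboundedness and a certificate for the absence of integer points.

Call a real sequence *regularly positive* if it is asymptotic to $\kappa k^j\theta^k$ for some $\kappa>0$, $\theta>0$, and integer $j\ge0$. For a recurrent integer sequence this is decidable from the closed form. The condition is that exactly one term has maximal order of growth, and that its root and coefficient are positive.

An *improving sequence* is a recurrent sequence $x_k\in\mathbb Z^n$ such that

* $c(x_k)=0$ for all $k$;
* the slack of each inequality defining $P$ is identically zero or regularly positive;
* $-q(x_k)$ is regularly positive and unbounded.

A *descent set* is a set $\pi^{-1}(Z)$, where $\pi$ is an integer $m\times n$ matrix and $Z\subset\mathbb R^m$ is semialgebraic over $\mathbb Q$, subject to the following condition. There are an integer $R$ and finitely many integer affine maps $g_j$ such that

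* $Z$ has no integer point of norm at most $R$;
* for each $z\in Z$ with $\|z\|>R$, some $g_jz$ lies in $Z$ and has smaller norm.

A descent set has no integer points, since $Z$ cannot have one of least norm. Given $R$ and the $g_j$, Tarski's procedure verifies the condition.

A sequence $\xi^k\in S$ is *admissible* if

* $|\varphi(\xi^k)|\to\infty$ for every nonzero rational linear form $\varphi$;
* every rational polyhedron that contains infinitely many $\xi^k$ contains an integer zero of $c$.

Subsequences of admissible sequences are admissible. The algorithm is based on the following result.

**Theorem 3.1** *Assume that there is an admissible sequence but no improving sequence. Then $q$ is bounded below on $\{x:c(x)=0\}$. Moreover, either $S$ contains an integer point, or some descent set contains infinitely many terms of the admissible sequence.*

The proof occupies the rest of this section and the next two. We fix an admissible sequence and usually omit the index $k$. We homogenize with a variable $x_0$, and set $\xi_0=1$.

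**Lemma 3.2** *After passing to a subsequence and making a rational linear change of variables, there are integers $e_i$, numbers $a_i>0$, and positive sequences $\rho_i$, for $0\le i\le n$, with the following properties.*

*(i) $\xi_i=(a_i+o(1))\rho_i$. Also $e_0=0$, $a_0=\rho_0=1$, and $e_i>0$ for $i\ge1$.*

*(ii) If $e_i+e_j=e_l+e_m$, then $\rho_i\rho_j=\rho_l\rho_m$. If $e_i+e_j<e_l+e_m$, then $\rho_i\rho_j=o(\rho_l\rho_m)$.*

*(iii) The numbers $a_i$ that share a value of $e_i$ are linearly independent over $\mathbb Q$.*

**Proof.** By a diagonal argument we may assume that $\varphi(\xi)/\psi(\xi)$ converges in $[-\infty,\infty]$ for all nonzero rational linear forms $\varphi,\psi$, and that each $\varphi(\xi)$ has eventually constant sign. Order of growth defines a flag in the space of rational forms. Take as coordinates a basis adapted to this flag, with signs chosen to make them positive. The limiting ratios of coordinates with the same order of growth are then independent over $\mathbb Q$.

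We may also assume that all ratios $\xi_i\xi_j/\xi_l\xi_m$ converge in $[0,\infty]$. Let $V\subset\mathbb R^{n+1}$ be defined by $e_0=0$ and by the equations $e_i+e_j=e_l+e_m$ for which the limit is finite and positive. The projection of $\log\xi$ on $V^\perp$ converges; call the limit $\log a$. Let $\log\rho$ be the projection on $V$. For large $k$, the vector $\log\rho$ satisfies the strict inequalities that correspond to the remaining ratios. Approximate it by a rational vector in $V$ and clear denominators to obtain $e$. ■

We call $e_i$ the *weight* of $x_i$. The variables of one weight form a *level*. An *upper set* consists of all variables whose weight is at least some positive number.

The lemma remains valid after a rational linear change of variables within a level, with signs chosen suitably. It also remains valid after adding to a variable a rational affine function of variables of lower weight.

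Let $f$ be a nonzero quadratic, homogenized with $x_0$. Its weight $W(f)$ is the largest $e_i+e_j$ among its terms $x_ix_j$. Its *initial form* $\bar f$ is the sum of the terms of that weight. For any such term, Lemma 3.2 gives

$$f(\xi)=(\bar f(a)+o(1))\,\rho_i\rho_j .$$

Thus $\bar c(a)=0$, and $\bar f(a)\le0$ whenever $f$ is nonconstant and $f(\xi)$ is bounded above. Each partial derivative of $\bar f$ involves a single level. By (iii), for rational $f$,

$$\partial_i\bar f(a)\ne0\quad\text{if and only if $x_i$ occurs in }\bar f. \tag{3.1}$$

For a union of levels $b$, let $\Omega_\delta(b)$ be the open convex cone of positive vectors indexed by $b$ such that

$$|x_i/x_j-a_i/a_j|<\delta\ \text{ if } e_i=e_j,\qquad x_i<\delta x_j\ \text{ if } e_i<e_j .$$

Suppose that the highest level in a linear form is $I$, and that its part in $I$ is nonzero at $a$. For small $\delta$, the form has the sign of that value on $\Omega_\delta(b)$ for every $b\supset I$. This applies to every nonzero rational form, and shows that the nonconstant slacks of $P$ are positive on these cones. We use this observation for finitely many forms, all chosen independently of $\delta$. We fix $\delta$ small enough for all of them and write $\Omega=\Omega_\delta$.

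Let $\Lambda$ be the image of $\mathbb Z^n$ in the current variables. For every $\delta'\le\delta$, admissibility gives a zero $\eta\in\Lambda$ of $c$ with $(1,\eta)\in\Omega_{\delta'}$. Indeed, this set contains a rational polyhedron that contains a tail of the sequence. We call $\eta$ a *deep zero*, and take $\delta'$ as small as the argument requires.

The letter $N$ denotes a sufficiently divisible positive integer, so that $\Lambda+N\mathbb Z^n=\Lambda$. We often use the following correction. Suppose that, with some variables fixed at their values in $\eta$, the function $c$ is affine in $x_p$ with a constant nonzero coefficient. If $x\in\eta+N\mathbb Z^n$, then $c(x)\in(N/N_0)\mathbb Z$ with $N_0$ independent of $N$. Hence the change in $x_p$ that restores $c=0$ keeps $x$ in $\Lambda$.

**Lemma 3.3** *Let $b$ be an upper set on which $C$ is not identically zero. Let $w\in\Omega(b)$ be isotropic, and let $\eta$ be a deep zero. Then there is a recurrent sequence of zeros of $c$ in $\Lambda$ that agrees with $\eta$ outside $b$ and equals $\kappa\theta^kw'+O(1)$ on $b$. Here $\kappa>0$, $\theta>1$, and $w'\in\Omega(b)$ is as close to $w$ as desired.*

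**Proof.** Let $H$ be the restriction of $C$ to $b$. If $H$ is semidefinite or a product of rational linear forms, its zeros lie in at most two rational hyperplanes, and these miss $\Omega(b)$. Thus neither is the case. In particular, the isotropic vectors of $H$ span the space.

Let $I$ be the highest level occurring in $H$. By Lemma 3.2(iii), $H(a_I,\cdot)\ne0$, so there is an isotropic $y$ with $H(a_I,y)>0$. The forms $2H(x,y)$ and $\nabla c(x)^Ty$ both have highest level $I$, and they agree on it. Hence $H(w,y)>0$ and $\nabla c(\eta)^Ty>0$. Apply Lemma 2.2(a) with the variables outside $b$ fixed. ■

Any sequence of the form given in Lemma 3.3 satisfies the condition on slacks required of an improving sequence. A slack that involves $b$ grows like $\theta^k$, and the others are nonnegative constants. In particular, with $b_*=\{x_1,\dots,x_n\}$, there is an improving sequence if $C\ne0$ and

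$$C[w]=0,\quad A[w]<0\quad\text{for some } w\in\Omega(b_*). \tag{3.2}$$

We now normalize $q$. Subtracting a rational multiple of $c$ does not change the problem, so we may assume that $\bar q$ is not a multiple of $\bar c$, or that $q$ is constant. If $q$ is constant, every deep zero lies in $S$, and Theorem 3.1 holds. We therefore assume that $q$ is not constant, so that $\bar q(a)\le0$. Since $S$ is not empty, $c$ is either nonconstant or zero. In the latter case we set $\bar c=0$.

## 4 The Regular Case

In this section we assume that there are points $a'$ arbitrarily close to $a$ with

$$a_0'=1,\qquad \bar c(a')=0,\qquad \bar q(a')<0. \tag{4.1}$$

By (3.1), this holds when $c=0$.

**Theorem 4.1** *If (4.1) holds, then there is an improving sequence.*

**Proof.** Let $\eta$ be a deep zero.

*First suppose that $c=0$, or that $x_0$ occurs in $\bar c$.* In the second case $\bar c$ has a term $x_0x_p$, and $x_p$ occurs in no other term of $c$, because such a term would have larger weight. In both cases $a'$ can be taken rational. Set $x_i=\eta_i+a_i'(Nk)^{e_i}$. If $c\ne0$, correct $x_p$ to restore the equation. Since $\bar c(a')=0$, the correction is a polynomial in $k$ of degree less than $e_p$. The leading term of $q$ is $\bar q(a')(Nk)^{W(q)}$, so this sequence is improving.

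We may now assume that $\bar c$ is the initial form of $C$. Write $W=W(c)$ and

$$\bar q=q_2+x_0\ell,$$

where $q_2$ does not involve $x_0$, and $\ell$ is a rational linear form in the variables of weight $\tau=W(q)$.

*Suppose that $\ell=0$ or $\ell(a)>0$.* Then $q_2(a')<0$. As $r\to\infty$, the polynomial $r^{-W}C[(r^{e_i}x_i)]$ converges to $\bar c(x)$, which changes sign near $a'$ by (3.1). Hence there is an isotropic $w=(r^{e_i}a_i'')$ with $a''$ close to $a'$. For large $r$ it satisfies (3.2).

*The remaining case is $\ell(a)<0$.* Let $T$ be the level of weight $\tau$, and let $b$ be the upper set whose lowest level is $T$. Comparing weights shows that

$$q=\ell(x_T)+(\text{a quadratic in the variables outside } b). \tag{4.2}$$

If no variable of $b$ occurs in $c$, then $\eta+Nkw$ is improving for any rational $w\in\Omega(b)$. If every variable of $\bar c$ lies in $b$, the sign change of $\bar c$ near $a$ gives an isotropic $w\in\Omega(b)$ as above. Lemma 3.3 and (4.2) then give an improving sequence.

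We assume that neither of these holds. Then $\tau<W$. Partition the variables into a high part $U$, a low part $D$, and a remainder $M$, as follows:

$$\begin{aligned}
U&=\{e_i\ge\tau\}, & D&=\{e_i\le W-\tau\} &&\text{if } 2\tau>W,\\
U&=\{e_i>W-\tau\}, & D&=\{e_i<\tau\} &&\text{if } 2\tau\le W.
\end{aligned}$$

In the first case $T\subset U$, and in the second $T\subset M$. A term of $c$ with one variable in $U$ has the other in $D$. Thus, with $x_D=\eta_D$,

$$c=\varphi(x_U)+C[x_M]+(\text{an affine function of } x_M),$$

where $\varphi$ is a rational linear form that depends on $\eta$. Also,

$$\bar c=\bar c_M+\sum_I B_I(x_I,x_J).$$

Here $\bar c_M$ involves only $M$, and each $B_I$ is a nonzero bilinear form on a level $I\subset U$ and the level $J\subset D$ of complementary weight.

We claim that if $\eta$ is sufficiently deep, then $\varphi$ takes on $\Omega(U)$ every sign that $B_I(\cdot,a_J)$ takes on $\Omega(I)$. To see this, fix $u_I$ with the desired sign, and extend it to the higher levels within the cone. The coefficients in $c$ of the variables above $I$ involve only levels below $J$. For deep $\eta$, the part of $\varphi(u)$ coming from $I$ and the higher levels therefore has the sign of $B_I(u_I,a_J)$. Now choose the lower levels of $u$ sufficiently small. This proves the claim.

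It follows that one of two alternatives holds:

1. $\varphi$ takes both signs on $\Omega(U)$.
2. $\varphi$ takes some sign on $\Omega(U)$, and $\bar c_M$ takes the opposite sign arbitrarily close to $a$.

Indeed, each $B_I(\cdot,a_J)$ is a nonzero linear form, by Lemma 3.2(iii). If one of the numbers $B_I(a_I,a_J)$ vanishes, or two have opposite signs, we obtain the first alternative. If there is at least one such number and all have the same sign, then $\bar c(a)=0$ gives the second.

Finally, suppose that there are no forms $B_I$. Then $\bar c_M=\bar c$ takes both signs near $a$. Some variable of $\bar c$ is outside $b$, so $2\tau>W$ and $U=b$. Some variable of $b$ occurs in $c$, so $\varphi\ne0$ for deep $\eta$. The second alternative holds again.

We next choose rational $m\in\Omega(M)$ and $u\in\Omega(U)$ such that

$$\varphi(u)+C[m]=0,\qquad\text{and}\qquad \ell(u_T)+A[m]<0\ \text{ if } T\subset U. \tag{4.3}$$

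Under the first alternative, take any $m$ and any rational solution $u$ of the equation. Then add to $u$ a large multiple of a rational zero of $\varphi$ in $\Omega(U)$.

Under the second alternative, take $m=(r^{e_i}a_i'')$ with $r$ a large integer and $a''$ a rational point near $a$ at which $\bar c_M$ has the opposite sign. The equation is satisfied by a positive multiple $u$, of order $r^W$, of a fixed vector in $\Omega(U)$. Since $A[m]=O(r^\tau)$ and $\tau<W$, the inequality also holds.

With $s=Nk$, set

$$x_D=\eta_D,\qquad x_M=\eta_M+sm,\qquad x_U=\eta_U+s^2u .$$

By (4.3), $c(x)=O(s)$. We restore the equation by an $O(s)$ correction of a variable that occurs in $\varphi$. Each slack of $P$ is a nonnegative constant or has a positive leading coefficient. By (4.2), the leading term of $q$ is $(\ell(u_T)+A[m])s^2$ if $T\subset U$, and $\ell(m_T)s$ if $T\subset M$. Both are negative, so the sequence is improving. ■

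## 5 The Hard Case

We now assume that (4.1) fails. By homogeneity, $a$ is a local minimizer of $\bar q$ subject to $\bar c=0$ in $\mathbb R^{n+1}$. Since $\nabla\bar c(a)\ne0$, there is a multiplier $\lambda$ with

$$\nabla\bar q(a)+\lambda\nabla\bar c(a)=0,$$

and $\bar q+\lambda\bar c$ is positive semidefinite on the tangent hyperplane.

By (3.1), $\lambda\ne0$, and the same variables occur in $\bar q$ and $\bar c$. The weight of an initial form is the sum of the largest and smallest weights of its variables, so $W(q)=W(c)$. If $\lambda$ were rational, the nonzero form $\bar q+\lambda\bar c$ would contradict (3.1). Thus $\lambda$ is irrational.

The next lemma shows that the second-order condition then holds on the whole space.

**Lemma 5.1** *Let $\bar A$ and $\bar C$ be rational forms in $x_0,\dots,x_n$, not both zero, all of whose terms have weight $W>0$. Let $G=\bar A+\lambda\bar C$ with $\lambda$ irrational. Assume that $Ga=0$ and that $G$ is positive semidefinite on $\{v:\bar C(a,v)=0\}$.*

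*Then, after a rational change of variables in the level of weight $W/2$, the two forms depend only on a group $z$ of variables in that level. On these variables they are a critical pair with multiplier $\lambda$, and $a_z\in K$.*

**Proof.** Write $K(\mu)$ for the complex kernel of $\bar A+\mu\bar C$. Since $G$ maps different levels to different levels, the component $a_I$ of $a$ in each level lies in $K(\lambda)$. If $\sigma$ is a field automorphism of $\mathbb C$, then $\sigma(a_I)\in K(\sigma(\lambda))$.

The span of the vectors $\sigma(a_I)$ is invariant under all automorphisms, so it is defined over $\mathbb Q$. By Lemma 3.2(iii) it is the whole level. Hence $\mathbb C^{n+1}$ is the sum of the spaces $K(\mu)$, where $\mu$ ranges over the images of $\lambda$.

For $\mu\ne\lambda$, the space $K(\mu)$ is $\bar C$-orthogonal to $K(\lambda)$, and thus to $a$. Taking real parts, we see that every real vector is the sum of a vector in $\ker G$ and a vector $v$ with $\bar C(a,v)=0$. Therefore $G$ is positive semidefinite.

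A variable that occurs in a semidefinite form occurs in a square term, so $G$ involves only the level of weight $W/2$. Since $\lambda$ is irrational, the same is true of $\bar A$ and $\bar C$. Let $z$ be rational coordinates on this level modulo their common kernel.

In these coordinates, let $\mu\neq\lambda$ be an image of $\lambda$. The space $K(\mu)$ is nonzero, because $0\ne a_z\in K(\lambda)$. For nonzero $u\in K(\mu)$ we have $Gu=(\lambda-\mu)\bar Cu\ne0$, and therefore

$$0<u^*Gu=(\lambda-\mu)\,u^*\bar Cu .$$

Thus $\mu$ is real and $\bar C$ is definite on $K(\mu)$. A transcendental number has nonreal images, so $\lambda$ is algebraic and all its conjugates are real. By conjugation, $\bar C$ is also nondegenerate on $K(\lambda)$. Orthogonality now shows that the sum is direct and that $\bar C$ is nonsingular. ■

Let $L=q+\lambda c$, so that $L(\xi)\le\gamma$, and let $L^{(2)}$ be its quadratic part. We split off critical pairs one at a time. Suppose that

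$$q=\sum_{i=1}^jA_i[z_i]+q^j,\qquad c=\sum_{i=1}^jC_i[z_i]+c^j, \tag{5.1}$$

where the following conditions hold.

* The $z_i$ are groups of variables in successively lower levels.
* Each $(A_i,C_i)$ is critical with multiplier $\lambda$, and $a_{z_i}$ lies in the kernel $K_i$ of $G_i=A_i+\lambda C_i$.
* The quadratics $q^j$ and $c^j$ involve only levels below that of $z_j$.

This holds trivially for $j=0$. Put $L^j=q^j+\lambda c^j$. Then $L^j(\xi)\le\gamma$. Since $\lambda$ is irrational, a monomial occurs in $L^j$ if and only if it occurs in $q^j$ or $c^j$.

If $L^j$ is constant, or its initial form takes negative values arbitrarily close to $a$, we stop. Neither happens for $j=0$, by Lemma 5.1. Otherwise the initial form is positive semidefinite and vanishes at $a$, and Lemma 5.1 gives a new group $z_{j+1}$.

Let $v$ consist of the variables below the level of $z_{j+1}$, including $x_0$, and let $u$ consist of the others. Since $C_{j+1}$ is nonsingular, we can shift $z_{j+1}$ by a rational linear function of $v$ so that $c$ has no terms pairing $z_{j+1}$ with $v$. Comparing weights gives

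$$L^j=G_{j+1}[z_{j+1}]+B(u,v)+L'(v), \tag{5.2}$$

where $B$ is bilinear. The terms of $B$ that involve $z_{j+1}$ come from $q$ alone, so they are rational. If $B=0$, then (5.1) holds for $j+1$ and we continue. If $B\ne0$, we stop.

This process ends, and we choose $\delta$ afterwards. Let $z$ collect all the groups found. The direct sum of their pairs is critical. We write $G$ for the sum of the $G_i$ and $K$ for its kernel.

We have $\bar c=C_1[z_1]$, so $a_{z_1}$ is isotropic. Since $C_1$ is nondegenerate on $K_1$, a change of $z_1$ within $K_1$ of relative size $O(\epsilon)$ can alter $C_1[z_1]$ by any amount of order $\epsilon\|z_1\|^2$, provided that $z_1$ is near the ray of $a_{z_1}$. Such a change leaves $G_1[z_1]$ fixed. We call it *balancing*. We also fix an isotropic $y\in K_1$ with $C_1(a_{z_1},y)>0$. Then $C_1(z_1,y)>0$ on $\Omega$.

**Lemma 5.2** *One of the following holds.*

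*(a) Condition (3.2) is satisfied.*

*(b) There are an upper set $b$, with variables $(z,t)$, and a deep zero $\eta$ such that, with the variables outside $b$ fixed at $\eta$,*

$$c=C[z]+\alpha^Tt+\mathrm{const},\qquad L=G[z]+\ell(z,t)+\mathrm{const}.$$

*The linear form $\ell$ is negative at some $(w,w_t)\in\Omega(b)$ with $w\in K$ isotropic.*

*(c) $c=C[z]+\mathrm{const}$ and $q=A[z]+\mathrm{const}$.*

**Proof.** If $L^j$ is constant we have (c). For the other cases, note that $A[w]=L^{(2)}[w]$ when $C[w]=0$.

When $j\ge1$ we can use the following *extension*. Given a vector in the cone on some of the levels below $z_j$, put each of $z_1,\dots,z_j$ on the ray of the corresponding part of $a$, and fill in the other higher variables within the cone. Take the level of $z_1$ sufficiently large, and balance. The result is isotropic, and $z_1,\dots,z_j$ contribute nothing to $L$.

Suppose first that the initial form of $L^j$ is negative at a point $a'$ near $a$. Then $j\ge1$. If the part of this form without $x_0$ is negative at $a'$, extend $(r^{e_i}a_i')$ for large $r$ to obtain (a). Otherwise the part $x_0\ell(x_T)$ is negative at $a'$, where $T$ is the level of weight $W(L^j)$. As in (4.2), the variables of $T$ occur only linearly in $q^j$ and $c^j$, and higher variables do not occur. Extending $a'_T$ gives (b).

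It remains to consider (5.2) with $B\ne0$. Split $B$ into blocks $B_{IJ}$ according to the levels of $u$ and $v$. Call the nonzero blocks of largest weight *leading*, and let $\Theta$ be the common value of $\rho_i\rho_l$ on their terms. Note that $\|\xi_v\|=o(\Theta)$.

*Suppose that all leading blocks are positive at $a$*, with sum $\kappa$. Obtain $w$ from $\xi$ by subtracting $a_i\rho_i/2$ from each variable of $u$. This leaves every $G_i[z_i]$ unchanged, so

$$L(w)\le\gamma-(\kappa/2+o(1))\Theta .$$

The linear terms of $L$ contribute at least $-o(\Theta)$ to $L(w)$. Hence $L^{(2)}[w]\le-(\kappa/2+o(1))\Theta$. Since $\bar c(a)=0$, the value $C[w]$ is $o(\|w_{z_1}\|^2)$. Balancing makes it zero and changes $L^{(2)}[w]$ by $o(\Theta)$. For large $k$ we obtain (a).

*Suppose that some leading block has $B_{IJ}(a_I,a_J)\le0$.* We claim that $B_{IJ}(u_I,v_J)<0$ at a nearby point whose $z_{j+1}$-component, if it has one, equals that of $a$. This is clear if the value is negative or if $B_{IJ}(a_I,\cdot)\ne0$. If $B_{IJ}(a_I,\cdot)=0$, the block cannot be rational, by Lemma 3.2(iii). It therefore involves a variable of $I$ outside $z_{j+1}$. Perturbing that variable, and $v_J$ if necessary, proves the claim.

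Every other nonzero block $B_{I'J'}$ has $I'$ below $I$ or $J'$ below $J$. Complete $u_I$ to a vector $u$ in the cone, with $z_{j+1}$ on the ray of $a_{z_{j+1}}$. We are free to make the levels of $u$ below $I$ as small as we wish.

If $J=\{x_0\}$, fix a deep zero $\eta$. Make those levels so small that $B(u,\eta_v)<0$. This gives (b), after an extension if $j\ge1$.

If $J\ne\{x_0\}$, complete $v_J$ in the same way, with $x_0=0$. Making the levels below $I$ in $u$ and those below $J$ in $v$ small gives $B(u,v)<0$. For $w=(u,\epsilon v)$,

$$L^{(2)}[w]=\epsilon B(u,v)+O(\epsilon^2).$$

If $j\ge1$, an extension gives (a). If $j=0$, then $C[w]=O(\epsilon)$, and balancing changes $L^{(2)}[w]$ by $O(\epsilon^2)$. We again obtain (a). ■

Alternative (a) gives an improving sequence. The next two lemmas deal with (b) and (c), and so complete the proof of Theorem 3.1.

**Lemma 5.3** *In case (b) there is an improving sequence.*

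**Proof.** We have $C(w,y)>0$ and $C(\eta_z,y)>0$. Lemma 2.2(b) gives

$$z^k=\kappa\theta^kw'+O(1),\qquad z^k\equiv\eta_z\pmod N,\qquad C[z^k]=C[\eta_z].$$

By shifting the index we may assume that $\kappa$ is as large as we wish. Choose a vector $t^\circ$ of multiples of $N$ with $t^\circ/\kappa$ close to $w_t$, and set $t^k=\eta_t+s_kt^\circ$. If $\alpha=0$, then $c$ vanishes at $(z^k,t^k)$.

Suppose that $\alpha\ne0$. The vector $Cw'$ is orthogonal to the conjugates of $K$ other than $K$. A rational vector with this property is orthogonal to all the conjugates and is zero. Thus $Cw'$ is not a multiple of a rational vector, and the values $C(w',h)$ are dense in $\mathbb R$ as $h$ ranges over vectors of multiples of $N$.

Choose such an $h$ with $2C(w',h)+\alpha^Tw_t$ small, and replace $z^k$ by $z^k+h$. The value of $c$ becomes

$$\kappa\theta^k\bigl(2C(w',h)+\alpha^Tt^\circ/\kappa\bigr)+O(1).$$

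Correct one variable of $t$ to restore the equation.

In either case we have a recurrent sequence of zeros in $\Lambda$ that equals $\kappa\theta^k(w',w_t')+O(1)$ on $b$, with $(w',w_t')$ close to $(w,w_t)$. Since $Gw'=0$, along this sequence

$$q=L=\kappa\theta^k\ell(w',w_t')+O(1).$$

The sequence is therefore improving. ■

**Lemma 5.4** *In case (c), $q$ is bounded below on $\{c=0\}$. If $S$ has no integer point, then some descent set contains a tail of the sequence $\xi$.*

**Proof.** On $\{c=0\}$ we have $q=G[z]+\mathrm{const}$, which proves the first statement.

Let $\mathcal N$ be the connected component containing $y$ in the set of nonzero isotropic vectors of $K$. Define

$$Z=\{z: c=0,\ q\le\gamma,\ C(z,y')>0\text{ for some }y'\in\mathcal N\}.$$

This set is semialgebraic over $\mathbb Q$ and contains $\xi_z$ for large $k$. Let $t$ denote all the other variables. By balancing, there is a vector $(w,w_t)\in\Omega(b_*)$ with $w\in K$ isotropic. It satisfies $C(w,y)>0$.

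We first show that no point $(z,t)\in\Lambda$ has $z\in Z$. Suppose that one does. We claim that some isotropic $y'\in K$ satisfies

$$C(z,y')>0,\qquad C(w,y')>0. \tag{5.3}$$

If the restriction of $C$ to $K$ has only one positive or only one negative eigenvalue, then $C(w,\cdot)$ is positive on $\mathcal N$ except possibly on the line through $w$. We can perturb the vector $y'$ in the definition of $Z$ to avoid that line.

Otherwise, the isotropic vectors of $K$ that are $C$-orthogonal to $w$ and independent of $w$ span the $C$-orthogonal complement of $w$ in $K$. The component of $z$ in $K$ is nonzero and has entries in $F$. It is not isotropic, so it is not a multiple of $w$. Hence one of these vectors $y'$ has $C(z,y')>0$. A small perturbation along the isotropic cone makes $C(w,y')$ positive. This proves (5.3).

Now apply Lemma 2.2(b) to $z$, and replace $t$ by $t+s_kt^\circ$ as in the preceding proof. We obtain points of $\Lambda$ that eventually lie in $P$ and have the same values of $q$ and $c$. They lie in $S$, contrary to assumption.

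It remains to construct the maps in the definition of a descent set. Let $\mathcal G$ be the identity component of the group of linear maps of the $z$-space that preserve $A$ and $C$. It is the identity component of the product of the orthogonal groups of the spaces $K(\mu)$, and it preserves $Z$.

The $z$-components of $\Lambda$ form a coset of a rational lattice. Let $\Gamma$ be the stabilizer of this coset in $\mathcal G$, and measure lengths in a basis of the lattice. By the compactness criterion, $\mathcal G=\mathcal G_0\Gamma$ for a compact set $\mathcal G_0$.

Since $G[z]$ is bounded on $Z$, every limiting direction of $Z$ is an isotropic unit vector $d\in K$. There are elements of $\mathcal G$ that make $d$ arbitrarily short. Since $\mathcal G_0$ is compact, some $g\in\Gamma$ has $\|gd\|<1/2$. By compactness of the set of directions, finitely many elements of $\Gamma$ suffice to halve the norm of every sufficiently large $z\in Z$. In integer coordinates on the coset, these are integer affine maps with the required property. Thus $\{x:z\in Z\}$ is a descent set. ■

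## 6 Algorithms

We first characterize unbounded problems.

**Theorem 6.1** *Problem (1.1), with rational data, is unbounded below if and only if it has an improving sequence.*

**Proof.** An improving sequence is eventually feasible, so one direction is clear. For the converse we use induction on $n$. Let $\xi^k$ be feasible integer points with $q(\xi^k)\to-\infty$. We may assume that they lie in $S$ with $\gamma=0$.

If a nonzero integer linear form is bounded on a subsequence, then it is constant on a further subsequence. Parametrize the integer points of that hyperplane by $\mathbb Z^{n-1}$ and apply the induction hypothesis. Otherwise the sequence is admissible, and Theorem 3.1 gives an improving sequence. ■

Rays, and even polynomial curves, would not suffice in this result. For example,

$$\min\{-x_1: x_1^2-2x_2^2=1,\ x\in\mathbb Z^2\}$$

is unbounded, but every polynomial curve on the hyperbola is constant.

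**Theorem 6.2** *There is an algorithm that, given rational $q$, $c$, $P$, and $\gamma$, decides whether $S$ contains an integer point.*

**Proof.** We use recursion on $n$, the case $n=0$ being trivial. Call a set *certified* if it is of one of the following kinds:

1. A slab $\{|\varphi(x)|\le R\}$, with $\varphi$ a nonzero integer form and $R$ an integer, that contains no integer point of $S$.
2. A rational polyhedron that contains no integer zero of $c$.
3. A descent set.

The first condition is checked by finitely many recursive calls, the second by Theorem 2.1, and the third by Tarski's procedure. We can therefore enumerate the certified sets $D_1,D_2,\dots$. None contains an integer point of $S$.

The algorithm alternates between two searches. One looks for an integer point of $S$. The other uses Tarski's procedure to look for a $k$ with

$$S\subset D_1\cup\dots\cup D_k. \tag{6.1}$$

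Either outcome gives a correct answer.

Suppose that neither search ends. Then $S$ has no integer point, so every slab is certified and there is no improving sequence. For each $k$, choose $\xi^k\in S$ outside the union in (6.1). Each certified set contains only finitely many $\xi^k$. Applied to sets of the first two kinds, this shows that the sequence is admissible. Theorem 3.1 then gives a descent set that contains infinitely many $\xi^k$, a contradiction. ■

**Theorem 6.3** *There is an algorithm that, given rational $q$, $c$, and $P$, finds a global minimizer of (1.1), or determines that the problem is infeasible, or determines that it is unbounded.*

**Proof.** Scale $q$ to have integer coefficients. Decide feasibility by Theorem 2.1, and if the problem is feasible find a feasible $x$ by enumeration. Then alternate between two procedures.

The first enumerates recurrent integer sequences and stops when it finds an improving one. The second applies Theorem 6.2 with $\gamma=q(x)-1$. If there is a better point, it replaces $x$ by that point and repeats. Otherwise it stops with the global minimizer $x$.

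If the problem is unbounded, the first procedure stops by Theorem 6.1. If the problem is bounded, the second stops. ■

We end with problems that have many quadratic constraints.

**Theorem 6.4** *Feasibility of (1.2) is decidable when the data are rational and all $\alpha_i\ge0$. If all $\alpha_i=0$, then the minimization of $x^TAx+\ell_0(x,y)$ subject to (1.2) can be solved in the sense of Theorem 6.3, for any rational affine $\ell_0$.*

**Proof.** Scale $C$ to have integer entries, and introduce an integer variable $s$ with the equation $C[x]=s$. Eliminate $y$ by the Fourier–Motzkin method. Only nonnegative combinations are formed, so the coefficients of $A[x]$ remain nonnegative.

The inequalities in which this coefficient is zero define a rational polyhedron $P$ in the variables $(x,s)$. If there are no others, Theorem 2.1 applies. The others can be written as

$$A[x]+\max_j\psi_j(x,s)\le0$$

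with $\psi_j$ rational and affine. Divide $P$ into the polyhedra on which a given $\psi_j$ is largest, and apply Theorem 6.2 to each.

For the second statement, the minimum of $\ell_0$ over $y$ is the value of a parametric linear program. On $P$ it is either identically $-\infty$ or the maximum of finitely many rational affine functions of $(x,s)$. In the first case only feasibility has to be decided. In the second, divide $P$ as before and apply Theorem 6.3. ■

For example, Theorem 6.4 allows an arbitrary quadratic objective together with any number of constraints that are translates of one quadric. These may be equations or inequalities of either sign.

## 7 Concluding Remarks

In the continuous problem, Moré [11] could set aside the pencils with no positive definite member, because they are unstable under perturbation. In (1.1) these pencils are the source of the difficulty. If $A+\lambda C$ is positive definite for some $\lambda$, then $S$ is bounded and enumeration succeeds.

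The sign condition in (1.2) is where our argument stops. Without it the system can express two quadratic equations. Two homogeneous equations in four variables, together with an inequality $x_i\ge1$, ask for a rational point on an intersection of two quadrics in projective 3-space. This is in general a curve of genus one, and we know of no unconditional algorithm for that question. Our constructions drive $q$ to $-\infty$ and give no way to prescribe its value.

There are three other limitations. Termination is proved by a compactness argument, which gives no estimate of the running time. For (1.2) with some $\alpha_i>0$ we decide feasibility, but we do not decide boundedness of an objective. Finally, the continuous variables in Theorem 6.4 enter only linearly. When they enter quadratically, even attainment of the infimum is a separate question; see Del Pia and Sommerfeld [5].
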